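# The Optimal Bayes Regret of Multi-Armed Bandits for Every Reward Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who knows when the store will be busy can run experiments when it is quiet. Tracà, Rudin and Yan model this as a multi-armed bandit in which the reward of round $t$ is scaled by a known multiplier $G(t)$. In Bayesian form, this is the classical bandit problem with an arbitrary discount sequence, whose optimal regret has been found for special sequences such as a finite horizon and geometric discounting. We determine it for every nonnegative sequence. For Bernoulli or normal arms and a regular prior, the optimal regret lies within constant factors, independent of $G$, of

$$\Phi(G)=\sum_{t\ge1}\sum_{r=1}^{t}\frac{G_t^{(r)}}{r\,t},$$

where $G_t^{(r)}$ is the $r$-th smallest of $G(1),\dots,G(t)$. It is asymptotic to $\kappa\,\Phi(G)$, with an explicit constant $\kappa$, whenever $\Phi(G)$ dominates $\sum_t G(t)/t$. A policy that does not know the prior attains these bounds. No boundedness, monotonicity or finite horizon is assumed. We also show that knowing the future multipliers is worth a factor of order $\log n$ over $n$ rounds in the worst case.

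## 1. Introduction

A shop that is still learning the right price for a product usually knows its traffic well. Weekends are busier than weekdays, and a bad price tried on a quiet day loses little. Tracà, Rudin and Yan (2020) turned this observation into a bandit model with a known reward multiplier $G(t)$. They proposed policies that become greedier as $G(t)$ grows, and proved upper bounds on their regret. The underlying question remained open: for a given $G$, how small can the regret be, and which schedule of exploration achieves it?

We answer this question when the regret is averaged over a prior on the mean rewards, as it is in their simulations. In this form the question is much older, because $G$ is a discount sequence in the sense of Berry and Fristedt (1979, 1985). The optimal regret is the value of a dynamic program that depends on the whole sequence. Nevertheless, it is governed by the explicit sum $\Phi(G)$.

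The intuition for the formula is as follows. Let $v$ be the reward variance. By time $t$, an inferior arm with gap $\Delta$ needs its $r$-th observation if $\Delta^2\le 2v\log(t/r)/r$. Averaged over the prior, the unscaled cost of this requirement is $\kappa\log(t/r)/r$, which grows by $\kappa/(rt)$ in round $t$. The observation can be collected in any earlier round. However, $r$ observations occupy $r$ different rounds, so the multiplier paid is roughly $G_t^{(r)}$.

Two obstacles stand between this intuition and a theorem. First, the policy must decide whether to use a cheap round long before it knows how many observations it will need. Second, $G$ may put an enormous weight on any single round, so errors that are negligible when $G$ is constant cannot be ignored.

The contributions are: i. a formula for the optimal Bayes regret for every $G$; ii. a prior-free policy that attains it; iii. a matching lower bound for all policies; iv. the resulting value of regulating greed, and of knowing $G$ in advance. Table 1 locates the results.

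| Section | Result | Proof |
|---|---|---|
| 3.2 | Theorem 1: the optimal regret | Section 3.4 |
| 3.3 | Theorem 2: regret bound for Algorithm 1 | Appendices A, B |
| 3.4 | Theorem 3: lower bound | Appendices A, C |
| 3.5 | Corollary 4: simple scenarios | Appendix D |
| 3.6 | Theorem 5: the value of knowing $G$ in advance | Appendix D |

*Table 1: Results and their proofs.*

## 2. Related Work

Berry and Fristedt (1979, 1985) study Bayesian bandits with general discount sequences. Their main structural results concern *regular* sequences, those with log-concave tail sums, which excludes recurring seasons. An index rule is optimal under geometric discounting (Gittins, 1979), but not in general.

The closest results are three special cases of our problem. Lai (1987) showed that the optimal Bayes regret for $n$ equally weighted rounds is asymptotic to a constant times $\log^2 n$. Chang and Lai (1987) treated geometric discounting. Komiyama et al. (2021) showed that the regret has order $1/n$ for Bernoulli arms when only the final decision counts. To our knowledge, no formula covering arbitrary sequences was known, even up to constants.

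Other work measures performance differently. Tracà et al. (2020) and Wu et al. (2018) give upper bounds for a fixed instance with varying multipliers. Hou et al. (2026) give upper and lower bounds for a fixed instance when an initial phase of logarithmic length is free. For nonincreasing weights, Goel et al. (2009) obtain a constant fraction of the optimal *reward*, and Sellke and Valiant (2026) show that Thompson sampling is 2-competitive for the weighted number of *mistakes*. None of these results determines the optimal Bayes regret.

Our policy borrows several ingredients. The exploration rate $\log(t/N)$ goes back to Lai (1987) and to the KL-UCB$^+$ rule (Garivier and Cappé, 2011; Kaufmann, 2018). Feeding stored rewards to a simulated algorithm is a device of Joulani et al. (2013). Recommending the most played arm appears in Bubeck et al. (2011). The lower bound starts from the change of measure of Lai and Robbins (1985). What is new is the functional $\Phi$, the rule for collecting observations in advance, and an analysis that is uniform in $G$.

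## 3. Regulating greed optimally

### 3.1 Problem setup

There are $m\ge2$ arms with means $\mu_1,\dots,\mu_m\in\Theta$. We consider two reward models:

- Bernoulli rewards, with $\Theta=[0,1]$ and variance function $v(x)=\max\{x(1-x),0\}$;
- normal rewards with unit variance, with $\Theta=\mathbb R$ and $v(x)=1$.

In round $t$ the player chooses an arm $I_t$, observes its unscaled reward, and receives that reward times $G(t)$. The sequence $G:\{1,2,\dots\}\to[0,\infty)$ is known. We say that it has *horizon $n$* if $G(t)=0$ for all $t>n$.

Write $\mu_*=\max_j\mu_j$, $\Delta_j=\mu_*-\mu_j$ and $M_j=\max_{i\ne j}\mu_i$. The vector $\mu$ has a continuous prior density $h$ on $\Theta^m$. We assume that $h(\mu)\le\prod_j f(\mu_j)$ for a bounded function $f\ge 0$ with $\int(1+|x|)f(x)\,dx<\infty$. We also assume that

$$\kappa=\sum_{j=1}^m\int h(\mu_{-j},M_j)\,v(M_j)\,d\mu_{-j}>0,$$

where $h(\mu_{-j},\theta)$ denotes the density with $\mu_j$ set to $\theta$. Correlated priors are allowed. For Bernoulli arms with independent uniform means, $\kappa=(m-1)/(m+1)$.

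The Bayes regret of a policy $\pi$, and its optimal value, are

$$R(\pi,G)=\sum_{t\ge1}G(t)\,\mathbb E[\Delta_{I_t}],\qquad V(G)=\inf_\pi R(\pi,G).$$

The infimum is over all policies, which may be randomized and may depend on $G$ and on the prior.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $m$, on the prior and on an accuracy parameter $\varepsilon$, but never on $G$. We write $\asymp$ for equality up to such constants.

### 3.2 The optimal regret

With $G_t^{(r)}$ the $r$-th smallest of $G(1),\dots,G(t)$, define

$$\Phi(G)=\sum_{t=1}^\infty\sum_{r=1}^t\frac{G_t^{(r)}}{r\,t},\qquad \Lambda(G)=\sum_{t=1}^\infty\frac{G(t)}{t}.$$

Since $1/r\ge 1/t$ and $\sum_{t\ge s}t^{-2}\ge1/s$, we always have $\Lambda(G)\le\Phi(G)$.

> **Theorem 1 (Optimal regret).**
>
> (a) For every $G$,
> $$c\,\Phi(G)\le V(G)\le C\,\Phi(G).$$
> In particular, finite total regret is achievable if and only if $\Phi(G)<\infty$.
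>
> (b) For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for every $G$ with $\Lambda(G)<\infty$,
> $$(1-\varepsilon)\kappa\,\Phi(G)-C_\varepsilon\Lambda(G)\ \le\ V(G)\ \le\ (1+\varepsilon)\kappa\,\Phi(G)+C_\varepsilon\Lambda(G).$$
> Hence $V(G)/\Phi(G)\to\kappa$ along any family of multipliers with $\Phi(G)$ finite and $\Phi(G)/\Lambda(G)\to\infty$.

The term $\Lambda(G)$ reflects estimation error, which costs order $1/t$ in round $t$ however the player has explored. The term $\kappa\Phi(G)$ is the cost of the best schedule of exploration.

The formula can also be read through thresholds. For $z\ge0$, let $\tau_z(r)$ be the $r$-th round in which $G(t)\le z$, with $\tau_z(r)=\infty$ if there is no such round. Lemma 6 shows that

$$\Phi(G)=\int_0^\infty\sum_{r\ge1}\frac1r\log\frac{\tau_z(r)}{r}\,dz+O(\Lambda(G)).$$

At each threshold, what matters is how long one must wait for $r$ rounds under it. A single policy achieves the best cost at all thresholds together.

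### 3.3 The stocking UCB algorithm

Fix $\varepsilon\in(0,1/10]$. The policy keeps a list of stored rewards for each arm. Let $N_j$ be the current length of list $j$, and let $\widehat X_{j,N}$ be the mean of its first $N$ entries. For real $a,b$ define

$$q(a,b)=\frac{\big((b-a)^+\big)^2}{2\min\{1,\ v(b)+|b-a|+\varepsilon\}}.$$

This is a regularized form of the Kullback–Leibler divergence.

**The core.** The policy simulates a UCB rule, called the *core*, which ignores $G$ and has its own clock $s$. At each step the core requests the next unread entry of one list. Let $T_j(s)$ be the number of its requests to arm $j$ in the first $s$ steps. At step $s\le m$ it requests arm $s$. At step $s>m$ it requests an arm maximizing $U_{j,T_j(s-1)}(s)$, where

$$U_{j,N}(s)=\max\big\{b\in\mathbb R:\ N\,q(\widehat X_{j,N},b)\le(1+\varepsilon)\log(s/N)\big\}.$$

Let $J(s)$ be a most requested arm after $s$ steps, and put $b(s)=\widehat X_{J(s),\lceil s/m\rceil}$.

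**Epochs.** Let $k_0$ be the least integer with $2^{k_0}\ge8m$. For $k\ge k_0$, epoch $k$ consists of the rounds $2^k\le t<2^{k+1}$. Order all rounds by increasing multiplier, breaking ties by time. The first half of each epoch in this order are its *quiet* rounds.

**Stocking.** Define

$$\ell_t(N)=\sup\Big\{\log\frac uN:\ u\in\mathbb N,\ \ \#\{s\le u: G(s)<G(t)\}<N\,(u/N)^{\varepsilon^2}\Big\},$$

with $\sup\emptyset=-\infty$. In words, $Ne^{\ell_t(N)}$ is the last time at which rounds cheaper than round $t$ are still scarce compared with $N$. It serves as the horizon for which the policy explores in round $t$.

In epoch $k$ the policy has an estimate $b_k$ of $\mu_*$. Arm $j$ is *eligible* in a quiet round $t$ of that epoch if $N=N_j$ satisfies

$$N\le\frac{2^k}{4m},\qquad \ell_t(N)\ge\varepsilon^{-2},\qquad N\,q(\widehat X_{j,N},b_k)\le(1+\varepsilon)^4\,\ell_t(N).\tag{1}$$

> **Algorithm 1: Stocking UCB**
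>
> **Input:** number of arms $m$, accuracy $\varepsilon$, multiplier $G$.
>
> **Initialization:** in each round $t<2^{k_0}$, run one step of the core, play the requested arm and store its reward.
>
> **For** $k=k_0,k_0+1,\dots$: let $s_k$ be the number of core steps so far, and set $J_k=J(s_k)$ and $b_k=b(s_k)$. In each round $t$ of epoch $k$:
>
> 1. If $t$ is quiet and some arm is eligible, play an eligible arm with the smallest $N_j$ and store its reward (a *stocking pull*).
> 2. Otherwise, if $t$ is quiet and the core has made fewer than $2^{k-2}$ steps in this epoch, run one step of the core. If the requested entry is not yet stored, play that arm and store its reward (a *catch-up pull*).
> 3. If no arm was played in 1 or 2, play $J_k$ without storing the reward (a *greedy pull*).

The first condition in (1) allows at most $2^{k-2}$ stocking pulls in epoch $k$. There are $2^{k-1}$ quiet rounds, so the core makes exactly $2^{k-2}$ steps. Thus $s_k$ is deterministic, and $2m\le 2^{k-2}\le s_k\le2^k$.

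> **Theorem 2 (Regret bound for stocking UCB).** There is a constant $C_0$, depending only on the model and the prior, such that for every $\varepsilon\in(0,1/10]$ and every $G$, the regret of Algorithm 1 is at most
> $$(\kappa+C_0\varepsilon)\,\Phi(G)+C_\varepsilon\Lambda(G).$$

The first term comes from stocking pulls. Initialization, greedy pulls and catch-up pulls each cost $O(\Lambda(G))$. The main point of the proof is that catch-up pulls are rare: when the core needs an observation of an inferior arm, that observation has almost always been stored already.

When $G=1$ for $n$ rounds, $\ell_t(N)$ is close to $\log(n/N)$, and the last condition in (1) is essentially the rule of Lai (1987).

### 3.4 A lower bound for every policy

> **Theorem 3 (Lower bound).** Every policy $\pi$ satisfies $R(\pi,G)\ge c\,\Lambda(G)$. If $\Lambda(G)<\infty$, then for every $\varepsilon\in(0,1)$ it also satisfies
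> $$R(\pi,G)\ge(1-\varepsilon)\kappa\,\Phi(G)-C_\varepsilon\Lambda(G).$$

Theorems 2 and 3 give Theorem 1(b) after rescaling $\varepsilon$. The upper bound in Theorem 1(a) follows from $\Lambda\le\Phi$. For the lower bound, take $\varepsilon=1/2$ and use both parts of Theorem 3:

$$\tfrac12\kappa\,\Phi(G)\le V(G)+C\Lambda(G)\le(1+C/c)\,V(G).$$

If $\Lambda(G)=\infty$, then $V(G)$ and $\Phi(G)$ are both infinite.

### 3.5 Optimal regret in simple scenarios

> **Corollary 4.** In (b)–(f), $G$ has horizon $n$ and $n\to\infty$. The parameter $\alpha$ lies in $(0,1)$.
>
> (a) *Discounting.* If $G$ is nonincreasing, then $\Phi(G)=\sum_tG(t)\frac{\log t}{t}+O(\Lambda(G))$.
>
> (b) *Seasons.* Suppose that $g\le G(t)\le C$ for $t\le n$. Suppose also that for every $z>g$ there is $C_z$, independent of $n$, with $\tau_z(r)\le C_zr$ for all $r$. Then $V(G)=(\kappa g/2+o(1))\log^2n$.
>
> (c) *Rare lulls.* Truncate at $n$ a sequence with two values $g_{\rm low}<g_{\rm high}$ whose $r$-th low value occurs in round $r^{1/\alpha+o(1)}$. Then $V(G)=\frac\kappa2\big(\alpha g_{\rm low}+(1-\alpha)g_{\rm high}+o(1)\big)\log^2n$.
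>
> (d) *A free trial.* If $G=0$ up to round $n^\alpha$ and $G=1$ from then until $n$, then $V(G)=\frac\kappa2\big((1-\alpha)^2+o(1)\big)\log^2n$.
>
> (e) *A single peak.* If $G(t)=\mathbf 1\{t=n\}$, then $V(G)\asymp1/n$.
>
> (f) *A growing market.* If $G(t)=t$ for $t\le n$, then $V(G)\asymp n$.
>
> (g) *Free alternate rounds.* If $G(t)=0$ for all even $t$, then $V(G)\asymp\Lambda(G)$.

Part (a) recovers $V\sim\frac\kappa2\log^2n$ for a finite horizon. For $G(t)=\gamma^t$ it gives $V\sim\frac\kappa2\log^2\frac1{1-\gamma}$ as $\gamma\to1$.

Part (b) covers every fixed periodic pattern. It also covers the Wave, Christmas and Step multipliers of Tracà et al. (2020), each with $g=1$. To first order, their optimal regret is that of a store with one customer per day.

### 3.6 Comparison with policies that do not know $G$ in advance

Suppose that $G$ is periodic and that a policy ignores it. Averaging over the cyclic shifts of $G$ shows that, for some shift, the regret is at least $(\kappa\bar G/2-o(1))\log^2n$, where $\bar G$ is the mean of $G$ over a period. By Corollary 4(b), regulating greed replaces the mean of the multiplier by its minimum.

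Call a policy *online* if its choice in round $t$ depends on $G$ only through $G(1),\dots,G(t)$. Define

$$\rho_n=\inf_{\pi\text{ online}}\ \sup_G\frac{R(\pi,G)}{V(G)},$$

where the supremum is over nonzero multipliers with horizon $n$.

> **Theorem 5 (Value of knowing $G$ in advance).**
>
> (a) For every $\varepsilon\in(0,1)$ and every $n$, some policy that ignores $G$ satisfies $\mathbb E[\Delta_{I_t}]\le\big((1+\varepsilon)\kappa\log t+C_\varepsilon\big)/t$ for all $t\le n$.
>
> (b) For $n\ge2$, $\rho_n\asymp\log n$.

By (a) and Corollary 4(a), knowing a nonincreasing $G$ does not improve the term $\kappa\Phi(G)$. By (b), a policy that reacts to the current multiplier is, in the worst case, only a constant factor better than one that ignores it.

## 4. Discussion of cases that the results do not cover

The constants depend on $m$ and on the prior, so the results do not describe a number of arms that grows with the horizon. When $\Phi(G)/\Lambda(G)$ stays bounded, Theorem 1 gives the order of the regret but not its leading constant. The results concern regret averaged over a prior, and do not identify the best regret at a single fixed $\mu$. Finally, Algorithm 1 is designed for the proof. It discards the rewards of greedy pulls, its constants are large, and we have not tested it numerically.

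## 5. Conclusions

The cost of learning under a known pattern of demand is determined by the running order statistics of that pattern. One formula covers discounting, seasons, isolated peaks and free trials. It is attained by exploring in each round as if the game lasted until cheaper rounds become plentiful.

## Appendix A. Decomposition by thresholds

Fix $z\ge0$. Call round $t$ *low* if $G(t)\le z$, and *high* otherwise. Let $L_z(u)$ count the low rounds up to $u$, and put

$$w_z(r)=\log\frac{\tau_z(r)}r,\qquad W_z=\sup_rw_z(r),\qquad \Psi_z=\sum_{r\ge1}\frac{w_z(r)}r,\qquad\Lambda_z=\sum_{t\text{ high}}\frac1t.$$

For $S\subseteq[1,\infty)$, let $\nu(S)$ be the sum of $1/r$ over the integers $r\in S$.

> **Lemma 6.**
>
> (a) $\int_0^\infty\Lambda_z\,dz=\Lambda(G)$, and $\int_0^\infty\Psi_z\,dz\le\Phi(G)\le\int_0^\infty\Psi_z\,dz+2\Lambda(G)$.
>
> (b) $\sum_r\min\{w_z(r),1\}/r\le4\Lambda_z$.
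>
> (c) If $W_z>2$, then $W_z\le8\Lambda_z$ and $W_z^2\le4\Psi_z$.

*Proof.* (a) The first identity is immediate. For $r\le t$, we have $G_t^{(r)}>z$ exactly when $t<\tau_z(r)$. Hence

$$\Phi(G)=\int_0^\infty\sum_r\frac1r\sum_{r\le t<\tau_z(r)}\frac1t\ dz.$$

The innermost sum lies between $w_z(r)$ and $w_z(r)+\mathbf 1\{\tau_z(r)>r\}/r$. If $t_1$ is the first high round, then $\tau_z(r)>r$ only for $r\ge t_1$. Finally, $\sum_{r\ge t_1}r^{-2}\le2/t_1\le2\Lambda_z$.

(b) Let $e(r)$ count the high rounds up to $2r$. If $\tau_z(r)\le2r$, then $w_z(r)\le(\tau_z(r)-r)/r\le e(r)/r$. Otherwise $e(r)>r$. So the sum is at most

$$\sum_r\frac{e(r)}{r^2}=\sum_{t\text{ high}}\ \sum_{r\ge t/2}\frac1{r^2}\le4\Lambda_z.$$

(c) Suppose that $w_z(r)\ge s\ge2$. Since $\tau_z$ is nondecreasing, $w_z\ge s/2$ on $[r,re^{s/2}]$. This interval has $\nu$-mass at least $s/2$. Therefore $\Psi_z\ge s^2/4$, and $4\Lambda_z\ge s/2$ by (b). ∎

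The algorithm looks beyond $\tau_z(N)$, both because of the factor $(u/N)^{\varepsilon^2}$ and because of the supremum over $u$. The next lemma shows that this costs little. Define

$$w_z^*(N)=\sup\big\{\log(u/N):\ u\in\mathbb N,\ L_z(u)<N(u/N)^{\varepsilon^2}\big\}$$

if this supremum is at least $\varepsilon^{-2}$, and $w_z^*(N)=0$ otherwise.

> **Lemma 7.** For $\varepsilon\le1/10$, we have $\sup_Nw_z^*(N)\le2W_z$ and
> $$\nu\{w_z^*>0\}\le8\Lambda_z,\qquad\sum_N\frac{w_z^*(N)}N\le(1+5\varepsilon)\Psi_z+8\varepsilon^{-2}\Lambda_z.$$

*Proof.* Fix $x\ge\varepsilon^{-2}$ and let $E=\{r:w_z(r)\ge(1-2\varepsilon)x\}$. Suppose that $w_z^*(N)\ge x$. Then some $u$ satisfies $s:=\log(u/N)\ge x$ and $L_z(u)<Ne^{\varepsilon^2s}$.

Every integer $r$ in $I=[Ne^{\varepsilon^2s},Ne^{2\varepsilon s}]$ has $\tau_z(r)>u$. It therefore has $w_z(r)\ge(1-2\varepsilon)s$ and belongs to $E$. Since $\varepsilon^2s\ge1$,

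$$\nu(I)\ge(2\varepsilon-\varepsilon^2)s-1\ge\varepsilon s,\qquad\nu\big([N,Ne^{\varepsilon^2s})\big)\le1+\varepsilon^2s\le2\varepsilon\,\nu(I).$$

In particular $I$ contains an integer, so $W_z\ge(1-2\varepsilon)x$. This proves the first claim.

Let $Q$ be the maximal run of consecutive integers in $E$ that contains the integers of $I$. Either $N\in Q$, or $N<\min Q$ and $\nu([N,\min Q))\le2\varepsilon\nu(Q)$. For a given $Q$, the integers $N$ of the second kind have total mass at most $2\varepsilon\nu(Q)$, as one sees by considering the smallest of them. Summing over the runs gives

$$\nu\{w_z^*\ge x\}\le(1+2\varepsilon)\,\nu\{w_z\ge(1-2\varepsilon)x\}.$$

At $x=\varepsilon^{-2}$, Lemma 6(b) gives the second claim. Integrating over $x$ gives

$$\sum_N\frac{w_z^*(N)}N=\varepsilon^{-2}\nu\{w_z^*>0\}+\int_{\varepsilon^{-2}}^\infty\nu\{w_z^*\ge x\}\,dx\le8\varepsilon^{-2}\Lambda_z+\frac{1+2\varepsilon}{1-2\varepsilon}\Psi_z.$$

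The last fraction is at most $1+5\varepsilon$. ∎

## Appendix B. Regret bound for stocking UCB

Given $\mu$, generate an infinite i.i.d. list for each arm in advance, and use separate samples for greedy pulls. The core is then a function of these lists alone. We write $\mathbb P_\mu$ for probability given $\mu$. The best arm, denoted $*$, is almost surely unique. In this appendix, constants never depend on $\mu$, and "large" means larger than such a constant. Put $\eta=\varepsilon/10$.

In both models the Kullback–Leibler divergence is

$$d(a,b)=\int_a^b\frac{x-a}{v(x)}\,dx\ \ge\ \frac{(b-a)^2}2.\tag{2}$$

We use the maximal form of Chernoff's bound (see, e.g., Ménard and Garivier, 2017). For $\bar N>0$ and $\gamma>0$,

$$\mathbb P_\mu\big(\exists N\ge\bar N:\ \widehat X_{j,N}\le\mu_j,\ d(\widehat X_{j,N},\mu_j)\ge\gamma\big)\le e^{-\bar N\gamma}.\tag{3}$$

The same bound holds for upper deviations.

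> **Lemma 8.**
>
> (a) The function $q(a,b)$ is continuous, nonincreasing in $a$ and nondecreasing in $b$. For $a\le b$, $(b-a)^2/2\le q(a,b)\le(b-a)^2/(2\varepsilon)$.
>
> (b) If $a\le b\le\theta$ lie in $\Theta$, then $d(a,\theta)\ge q(a,b)+(\theta-b)^2/2$.
>
> (c) If $a<b$ and $|a'-a|,|b'-b|\le\eta(b-a)$, then $q(a',b')$ is within a factor $1+\varepsilon$ of $q(a,b)$.
>
> (d) If $a\le b$ and $\xi\ge1$, then $q(b-\xi(b-a),b)\le\xi^2q(a,b)$.

*Proof.* The function $v$ is 1-Lipschitz and at most 1. For $a<b$, put $S=v(b)+(b-a)+\varepsilon$, so that $2q=\max\{(b-a)^2,(b-a)^2/S\}$. The logarithmic derivative of $(b-a)^2/S$ with respect to $b$, or to $-a$, is at least $2/(b-a)-2/S>0$ wherever it exists. Together with $S\ge\varepsilon$, this gives (a).

For (b), split the integral (2) at $b$. Use $v\le\min\{1,S\}$ on $[a,b]$ and $v\le1$ on $[b,\theta]$.

In (c), the difference $b-a$ changes by a factor in $[1-2\eta,1+2\eta]$. The quantity $S$, and hence $\min\{1,S\}$, changes by a factor in $[1-3\eta,1+3\eta]$. For $\eta\le1/100$, the combined change is within a factor $1+10\eta$.

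Part (d) holds because the denominator of $q$ does not decrease when $a$ decreases. ∎

> **Lemma 9 (The core).** Let $x>0$.
>
> (a) For $s\ge1$, $\mathbb P_\mu\big(\exists s'\ge s,\ N\le s':\ U_{*,N}(s')<\mu_*-x\big)\le C(sx^2)^{-1-c}$.
>
> (b) For $s\ge2m$, $\mathbb P_\mu\big(\Delta_{J(s)}>x\text{ or }|b(s)-\mu_*|>x\big)\le C(sx^2)^{-1-c}$.
>
> (c) If $\Delta_j>0$, $\lambda\ge1$ and $s\ge\max\{2m,\lambda/\Delta_j^2\}$, then $\mathbb P_\mu\big(T_j(s)<1/(\lambda\Delta_j^2)\big)\le C\lambda^{-c}$.

*Proof.* (a) On this event $\widehat X_{*,N}<\mu_*-x$, and Lemma 8(b) gives

$$d(\widehat X_{*,N},\mu_*)\ge(1+\varepsilon)\frac{\log^+(s/N)}N+\frac{x^2}2.$$

Let $a=1+\varepsilon/3$ and $1+c=(1+\varepsilon)/a$. Applying (3) to each block $a^i\le N<a^{i+1}$ bounds the probability by

$$\sum_{i\ge0}\Big(\frac{a^{i+1}}s\Big)^{1+c}e^{-a^ix^2/2}=(sx^2)^{-1-c}\sum_{i\ge0}(a^{i+1}x^2)^{1+c}e^{-a^ix^2/2}.$$

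The last sum is bounded uniformly in $x$.

(b) We may assume that $sx^2$ is large. By Lemma 8(a),

$$\sqrt{2\varepsilon\log(s/N)/N}\ \le\ U_{j,N}(s)-\widehat X_{j,N}\ \le\ 2\sqrt{\log(s/N)/N}.\tag{4}$$

Put $J=J(s)$ and $N_1=\lceil s/m\rceil-1$, so that $N_1\ge s/(2m)\ge1$. At some step $s'\in(N_1,s]$, arm $J$ had count $N_1$ and the largest index.

Except with probability $4me^{-N_1x^2/128}$, all the means $\widehat X_{i,N_1}$ and $\widehat X_{i,N_1+1}$ are within $x/8$ of $\mu_i$. In that case (4) shows that the largest index at step $s'$ is at most $\mu_J+x/4$. By (a), it is at least $\mu_*-x/8$, except with probability $C(sx^2)^{-1-c}$. When both statements hold, $\Delta_J\le3x/8$ and $|b(s)-\mu_*|\le x/2$.

(c) We may assume that $\lambda$ is large. Put $N_0=1/(\lambda\Delta_j^2)$, and take $s'$ as in (b) with $x=\Delta_j$. Then $s'>N_1\ge\lambda N_0$. Except with probability $Ce^{-c\lambda}$, the largest index at step $s'$ is at most $\mu_j+2\Delta_j$.

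If also $T_j(s)<N_0$, then (4) gives some $N\in[1,N_0)$ with

$$\sqrt N\,(\mu_j-\widehat X_{j,N})\ge\sqrt{2\varepsilon\log(\lambda N_0/N)}-2\ge\sqrt{\varepsilon\log(\lambda N_0/N)}.$$

By (2) and (3), the probability that this happens for some $N\in[2^{-i-1}N_0,2^{-i}N_0)$ is at most $(\lambda2^i)^{-\varepsilon/4}$. Summing over $i\ge0$ proves the claim. ∎

Now fix an inferior arm $j$ and an epoch $k$, and write

$$\Delta=\Delta_j,\qquad q_j=q(\mu_j,\mu_*),\qquad y=2^k\Delta^2,\qquad D=(1+\varepsilon)^2\,\frac{\log(2y)}{q_j}.$$

The quantity $D$ is roughly the number of observations of arm $j$ that the core needs by the end of epoch $k$. For large $y$, Lemma 8(a) gives

$$2\varepsilon\log y\le D\Delta^2\le4\log y.\tag{5}$$

> **Lemma 10 (The stock is ready in time).** For large $y$, the $\mathbb P_\mu$-probability that $N_j<D$ at the start of epoch $k$ is at most $Cy^{-c}$.

*Proof.* The event is impossible if $D\le1$. So assume that $D>1$, which gives $\Delta^{-2}>1/(4\log y)$ by (5). Put $\lambda=y^{\varepsilon^2/4}$ and $N_0=1/(\lambda\Delta^2)$. Choose the integer $i$ with

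$$4\lambda/\Delta^2\le2^i<8\lambda/\Delta^2.$$

For large $y$ we have $k_0\le i<k$. Consider three events:

- $T_j(s_i)\ge N_0$;
- $b_{i'}\le\mu_*+\eta\Delta$ for all $i'\ge i$;
- $\widehat X_{j,N}\ge\mu_j-\eta\Delta\sqrt{D/N}$ for all $N\in[N_0,D]$.

The first fails with probability at most $C\lambda^{-c}$, by Lemma 9(c). The second fails with probability at most $C/\lambda$, by Lemma 9(b) summed over $i'$. For the third, cover $[N_0,D]$ by at most $C\log y$ dyadic blocks. By (3) and (5), each block contributes at most $e^{-\eta^2\Delta^2D/4}\le y^{-c}$. Thus all three events hold except with probability $Cy^{-c}$.

Suppose that they hold and that $N_j<D$ at the start of epoch $k$. We derive a contradiction.

Let $u=2^k-1$. Let $B$ consist of the first $\lceil\lambda^2/\Delta^2\rceil$ rounds of $\{1,\dots,u\}$ in the order of increasing multiplier. Take a quiet round $t\in B$ with $t\ge2^i$, and let $N\in[N_0,D)$ be the value of $N_j$ in that round. We check the three conditions in (1).

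*First condition.* For large $y$, we have $N<4\log y/\Delta^2\le2^i/(4m)$.

*Second condition.* Fewer than $\lambda^2/\Delta^2$ rounds up to $u$ have a multiplier below $G(t)$. On the other hand,

$$N(u/N)^{\varepsilon^2}\ge N_0^{1-\varepsilon^2}\Big(\frac y{2\Delta^2}\Big)^{\varepsilon^2}\ge\frac{\lambda^3}{2\Delta^2}\ge\frac{\lambda^2}{\Delta^2}.$$

Hence $\ell_t(N)\ge\log(u/D)\ge\log\frac y{8\log y}\ge\varepsilon^{-2}$.

*Third condition.* Let $b$ be the estimate of $\mu_*$ in use in round $t$. Apply Lemma 8(a), then (d) with $\xi=\sqrt{D/N}$, and then (c):

$$N\,q(\widehat X_{j,N},b)\le D\,q(\mu_j-\eta\Delta,\mu_*+\eta\Delta)\le(1+\varepsilon)^3\log(2y)\le(1+\varepsilon)^4\ell_t(N).$$

So arm $j$ is eligible in every such round, and the algorithm stocks some arm that has fewer than $D$ stored rewards. This can happen at most $mD\le4m\log y/\Delta^2$ times.

Within each of the epochs $i,\dots,k-1$, both $B$ and the quiet rounds are initial segments of the same order. So at least half of the rounds of $B$ in each of these epochs are quiet. The number of quiet rounds $t\in B$ with $t\ge2^i$ is therefore at least $(\lambda^2-8\lambda)/(2\Delta^2)$. For large $y$ this exceeds $4m\log y/\Delta^2$, a contradiction. ∎

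### Proof of Theorem 2

We may assume that $\Phi(G)<\infty$.

**First step: two bounds used throughout.** Let $p_k$ be the largest multiplier of a quiet round in epoch $k$. The other $2^{k-1}$ rounds of the epoch have multiplier at least $p_k$. Hence

$$\sum_kp_k\le4\Lambda(G).\tag{6}$$

Put $\varphi(y)=\min\{1,y^{-1-c}\}$ for a sufficiently small $c>0$. The assumption on the prior implies that $\mathbb E\max_j\Delta_j<\infty$, and that each $\Delta_j$ has a bounded density on $(0,\infty)$. Therefore, for $u>0$,

$$\mathbb E\big[\Delta_j\,\varphi(u\Delta_j^2)\big]\le C\int_0^\infty\delta\,\varphi(u\delta^2)\,d\delta\le\frac Cu.\tag{7}$$

**Second step: initialization and greedy pulls.** Initialization costs at most $C\sum_{t<2^{k_0}}G(t)\le C\Lambda(G)$.

Lemma 9(b) with $x=\Delta_j/2$ gives $\mathbb P_\mu(J_k=j)\le C\varphi(2^k\Delta_j^2)$. By (7), $\mathbb E[\Delta_{J_k}]\le C2^{-k}$. So greedy pulls cost at most $C\Lambda(G)$.

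**Third step: catch-up pulls.** We claim that, given $\mu$, the expected number of catch-up pulls of an inferior arm $j$ in epoch $k$ is at most $C2^k\varphi(y)$. This is trivial for bounded $y$, so let $y$ be large.

There are at most $D$ pulls made with $N_j<D$. By Lemma 10 and (5), their expected number is at most $CDy^{-c}\le C2^k\varphi(y)$.

Consider next a catch-up pull made with $N_j=N\ge D$. Then $N$ is also the core's count for arm $j$, and $N>\Delta^{-2}$. By Lemma 9(a), the index of the best arm stays at least $\mu_*-\eta\Delta$ throughout the epoch, except with probability $C\varphi(y)$. The exceptional event contributes at most $C2^k\varphi(y)$ pulls in expectation. Outside it, the request implies

$$N\,q(\widehat X_{j,N},\mu_*-\eta\Delta)\le(1+\varepsilon)\log\frac{2^{k+1}}N<(1+\varepsilon)\log(2y)=\frac{Dq_j}{1+\varepsilon}.$$

By Lemma 8(a) and (c), this forces $\widehat X_{j,N}>\mu_j+\eta\Delta$. The expected number of such $N$ is at most

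$$\sum_{N\ge D}e^{-N\eta^2\Delta^2/2}\le e^{-D\eta^2\Delta^2/4}\,\frac4{\eta^2\Delta^2}\le C2^k\varphi(y).$$

This proves the claim. Catch-up pulls occur only in quiet rounds, so by (6) and (7) they cost at most $C\Lambda(G)$.

**Fourth step: stocking pulls made with inaccurate estimates.** By Lemma 9(b), $\mathbb P_\mu(b_k<\mu_*-\eta\Delta_j)\le C\varphi(2^k\Delta_j^2)$. An epoch contains at most $2^k$ pulls. By (6) and (7), the stocking pulls of arm $j$ in epochs where this event occurs cost at most $C\Lambda(G)$.

Each pair $(j,N)$ gives rise to at most one stocking pull. Suppose that it occurs in round $t$, and write $G(t)=\int_0^\infty\mathbf 1\{z<G(t)\}\,dz$. For $z<G(t)$ we have $L_z(u)\le\#\{s\le u:G(s)<G(t)\}$ for every $u$. With (1), this gives

$$w_z^*(N)\ge\ell_t(N)>0.\tag{8}$$

By Lemma 7, the stocking pulls made with $\widehat X_{j,N}>\mu_j+\eta\Delta_j$ therefore cost at most

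$$\int_0^\infty\sum_{N:\,w_z^*(N)>0}\ \sum_j\mathbb E\big[\Delta_je^{-N\eta^2\Delta_j^2/2}\big]\,dz\le C\int_0^\infty\nu\{w_z^*>0\}\,dz\le C\Lambda(G).$$

**Fifth step: the remaining stocking pulls.** For these pulls, Lemma 8(a) and (c) give $q(\widehat X_{j,N},b_k)\ge q_j/(1+\varepsilon)$. By (1) and (8), $Nq_j\le(1+\varepsilon)^5w_z^*(N)$ for every $z<G(t)$. Their cost is thus at most

$$\int_0^\infty\sum_NF\Big((1+\varepsilon)^5\frac{w_z^*(N)}N\Big)dz,\qquad\text{where }F(x)=\sum_j\mathbb E\big[\Delta_j\mathbf 1\{q_j\le x\}\big].\tag{9}$$

If arm $j$ is inferior and $q_j\le x$, then $\Delta_j^2\le2x$. This gives $F(x)\le Cx$ for all $x\ge0$. It also gives $\Delta_j^2\le2x\big(v(M_j)+\varepsilon+\sqrt{2x}\big)$. By continuity of $h$ and dominated convergence,

$$\limsup_{x\downarrow0}\frac{F(x)}x\le\kappa+\varepsilon\kappa',\qquad\text{where }\kappa'=\sum_j\int h(\mu_{-j},M_j)\,d\mu_{-j}\in(0,\infty).$$

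So there is $x_0>0$ such that $F(x)\le(\kappa+2\varepsilon\kappa')x$ on $[0,x_0]$.

Fix $z$ with $\Psi_z$ and $\Lambda_z$ finite, as holds for almost every $z$. By Lemma 7, the terms of (9) whose argument is at most $x_0$ sum to at most

$$(\kappa+2\varepsilon\kappa')(1+\varepsilon)^5(1+5\varepsilon)\,\Psi_z+C\Lambda_z.$$

Any other term has $\varepsilon^{-2}\le w_z^*(N)\le2W_z$ and $N\le CW_z$. If such terms exist, then $W_z>2$, and Lemma 6(c) bounds their sum by

$$C\sum_{N\le CW_z}\frac{W_z}N\le CW_z^{3/2}\le C\sqrt{\Psi_z\Lambda_z}\le\varepsilon\Psi_z+C\Lambda_z.$$

**Sixth step: adding the bounds.** Integrate over $z$ and apply Lemma 6(a). The quantity (9) is at most $(\kappa+C_0\varepsilon)\Phi(G)+C\Lambda(G)$, with $C_0$ independent of $\varepsilon$. All other pulls cost at most $C\Lambda(G)$. ∎

## Appendix C. Proof of the lower bound

We use two standard facts (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). Let $P$ and $P'$ be the laws of the first $T$ rounds under two mean vectors that differ only in $\mu_j$, with values $\theta$ and $\theta'$. Then, for every event $A$,

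$$\mathrm{KL}(P,P')=d(\theta,\theta')\,\mathbb E_P[\text{number of plays of }j],\qquad P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.\tag{10}$$

Fix a policy and $\varepsilon\in(0,1/2]$. It suffices to treat multipliers with a finite horizon. Indeed, replacing $G(t)$ by zero for $t>n$ can only decrease the regret of the fixed policy, while $\Phi$ and $\Lambda$ of the truncated sequence increase to $\Phi(G)$ and $\Lambda(G)$ as $n\to\infty$.

**First step: localization near ties.** Given $j$ and $\mu_{-j}$, write $M=M_j$, $h_0=h(\mu_{-j},M)$ and $v_0=v(M)$. Choose compact sets $K_j\subset\Theta^{m-1}$ on which $h_0v_0>0$, such that

$$\sum_j\int_{K_j}h_0v_0\,d\mu_{-j}\ge(1-\varepsilon)\kappa.$$

By compactness, $v_0$ is bounded below on these sets. By uniform continuity and (2), there is an integer $r_0\ge1$ with the following property. With $\delta_0=r_0^{-1/2}$, for every $\mu_{-j}\in K_j$ the interval $[M-\delta_0,M+\delta_0]$ lies in $\Theta$, and all $\theta,\theta'$ in it satisfy

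$$h(\mu_{-j},\theta)\ge(1-\varepsilon)h_0,\qquad d(\theta,\theta')\le(1+\varepsilon)\frac{(\theta-\theta')^2}{2v_0}.$$

Below, $\mathbb P_\theta$ refers to $\mu_j=\theta$ with the other means fixed.

**Second step: the bound $R\ge c\Lambda$.** Let $\mu_{-j}\in K_j$ and $\delta\le\delta_0/\sqrt t$. Over $t$ rounds, the divergence between $\mathbb P_{M-\delta}$ and $\mathbb P_{M+\delta}$ is at most $C$. By (10),

$$\mathbb P_{M-\delta}(I_t=j)+\mathbb P_{M+\delta}(I_t\ne j)\ge c.$$

In either event the gap of the played arm is at least $\delta$. Integrate over $\delta$ and over a set $K_j$ of positive measure. This gives $\mathbb E[\Delta_{I_t}]\ge c\int_0^{\delta_0/\sqrt t}\delta\,d\delta\ge c/t$, which proves the first claim.

**Third step: reduction to one threshold.** Put $R_z=\sum_{t:\,G(t)>z}\mathbb E[\Delta_{I_t}]$, so that $R(\pi,G)=\int_0^\infty R_z\,dz$. Fix $z$, $j$ and $\mu_{-j}\in K_j$, and define:

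- $Y^-(\delta)$, the expected number of high rounds in which $j$ is played, under $\mathbb P_{M-\delta}$;
- $Y^+(\delta)$, the expected number of high rounds in which $j$ is not played, under $\mathbb P_{M+\delta}$.

For each sign,

$$(1-\varepsilon)\sum_j\int_{K_j}h_0\int_0^{\delta_0}\delta\,Y^\pm(\delta)\,d\delta\,d\mu_{-j}\le R_z.\tag{11}$$

For the minus sign, split the regret according to which arm is played. For the plus sign, split it according to which arm is best.

**Fourth step: change of measure.** Let $0<\delta<\delta_0$, $r=\lceil\delta^{-2}\rceil$ and $T=\tau_z(r)$. Then $1\le r\delta^2\le2$. Put $a=\delta^2Y^-(\delta)$ and $a'=\delta^2Y^+(\varepsilon\delta)$.

Suppose first that $w_z(r)\ge1$. The first $T$ rounds contain $r$ low rounds and at least $T/2$ high rounds. Let $A$ be the event that arm $j$ is played in at least half of these high rounds. By Markov's inequality,

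$$\mathbb P_{M-\delta}(A)+\mathbb P_{M+\varepsilon\delta}(A^c)\le\frac{4(a+a')}{T\delta^2}\le4(a+a')\,e^{-w_z(r)}.$$

Under $\mathbb P_{M-\delta}$, the expected number of plays of $j$ by time $T$ is at most $Y^-(\delta)+r$. So (10) gives

$$(1+\varepsilon)^3\,\frac{a+2}{2v_0}\ge w_z(r)-\log\big(8(a+a')\big).$$

Use $\log(8x)\le\varepsilon^3x+\log(8/\varepsilon^3)$ and $v_0\le1$ to obtain

$$(1+\varepsilon)^3a+2\varepsilon^3(a+a')\ \ge\ 2v_0\,w_z(r)-C\min\{w_z(r),1\}.\tag{12}$$

With $C\ge2$, inequality (12) also holds when $w_z(r)<1$, since its right side is then nonpositive.

**Fifth step: integration.** Integrate (12) against $d\delta/\delta$ over $(0,\delta_0)$. For each $r>r_0$, the set $\{\delta:\lceil\delta^{-2}\rceil=r\}$ has measure $\frac12\log\frac r{r-1}$, which lies in $[\frac1{2r},\frac1r]$. By Lemma 6(b), the right side integrates to at least

$$v_0\sum_{r>r_0}\frac{w_z(r)}r-C\Lambda_z\ \ge\ v_0\Psi_z-C\Lambda_z.$$

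For the last inequality, the terms with $r\le r_0$ and $w_z(r)\le2$ sum to at most $8\Lambda_z$ by Lemma 6(b). Each other term with $r\le r_0$ is at most $8\Lambda_z$ by Lemma 6(c).

On the left side,

$$\int_0^{\delta_0}a\,\frac{d\delta}\delta=\int_0^{\delta_0}\delta\,Y^-(\delta)\,d\delta,\qquad\int_0^{\delta_0}a'\,\frac{d\delta}\delta\le\varepsilon^{-2}\int_0^{\delta_0}\delta\,Y^+(\delta)\,d\delta.$$

Multiply by $(1-\varepsilon)h_0$, integrate over $K_j$, and sum over $j$. By (11),

$$\big((1+\varepsilon)^3+2\varepsilon^3+2\varepsilon\big)R_z\ge(1-\varepsilon)^2\kappa\,\Psi_z-C\Lambda_z.$$

Integrating over $z$, applying Lemma 6(a) and rescaling $\varepsilon$ completes the proof of Theorem 3. ∎

## Appendix D. Simple scenarios and the value of knowing $G$ in advance

### Proof of Corollary 4

(a) Here $G_t^{(r)}=G(t-r+1)$, so

$$\Phi(G)=\sum_sG(s)\sum_{r\ge1}\frac1{r(r+s-1)}.$$

The inner sum is $\pi^2/6$ for $s=1$, and $\frac1{s-1}\sum_{i<s}\frac1i$ for $s\ge2$. In both cases it equals $(\log s+O(1))/s$.

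(b)–(d) The multiplier is bounded, so $\Lambda(G)=O(\log n)$. Since $\tau_z(r)\le n+r$, we have $\Psi_z\le C\log^2n$, and the terms with $r>n$ contribute at most 1.

Suppose that $\tau_z(\lfloor n^x\rfloor)=n^{\psi(x)+o(1)}$ for almost every $x\in(0,1)$. Dominated convergence then gives

$$\frac{\Psi_z}{\log^2n}\to\int_0^1(\psi(x)-x)\,dx.$$

The relevant cases are listed below.

| Threshold | $\psi(x)$ | Limit |
|---|---|---|
| $z<g$ in (b), or $z<g_{\rm low}$ in (c) | $1$ | $1/2$ |
| $z>g$ in (b) | $x$ | $0$ |
| $g_{\rm low}\le z<g_{\rm high}$ in (c) | $\min\{x/\alpha,1\}$ | $(1-\alpha)/2$ |
| $z<1$ in (d) | $x$ for $x<\alpha$, and $1$ for $x>\alpha$ | $(1-\alpha)^2/2$ |

For $z\ge\max G$ we have $\Psi_z=0$. Integrate over $z$ by dominated convergence, and apply Lemma 6(a) and Theorem 1(b).

(e) Here $\Phi(G)=\sum_{t\ge n}t^{-2}\asymp1/n$.

(f) Each round $t\le n$ contributes 1 to $\Phi(G)$. For $t>n$ there are $n$ nonzero terms $G_t^{(r)}/r$, each at most $n/t$. So round $t$ contributes at most $n^2/t^2$, and $n\le\Phi(G)\le2n$.

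(g) Here $\tau_z(r)\le2r$, so $w_z\le\log2$. Lemma 6(a) and (b) give $\Phi(G)\le6\Lambda(G)$.

In (e)–(g) the claim follows from Theorem 1(a). ∎

### Proof of Theorem 5

**First step: a policy that ignores $G$.** The sequence $G_t^{(r)}$ is nondecreasing in $r$, while $1/r$ decreases. Chebyshev's sum inequality therefore gives

$$\Phi(G)\le\sum_t\frac{1+\log t}{t^2}\sum_{s\le t}G(s)\le\sum_sG(s)\,\frac{3+\log s}s.$$

By Theorem 1(b), every $G$ with horizon $n$ satisfies $V(G)\le\sum_tG(t)a_t$, where $a_t=\big((1+\varepsilon)\kappa\log t+C\big)/t$.

Let $\mathcal R\subset\mathbb R^n$ consist of the vectors that dominate $(\mathbb E\Delta_{I_1},\dots,\mathbb E\Delta_{I_n})$ coordinatewise for some policy. This set is convex, because policies can be mixed. If $(a_t)$ were outside its closure, a separating hyperplane would have a nonnegative normal vector $G$ with $V(G)>\sum_tG(t)a_t$. This is impossible. Hence $(a_t+1/t)\in\mathcal R$, which proves (a).

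Take $\varepsilon=1/2$. The resulting policy has regret at most $C\log n\cdot\Lambda(G)\le C\log n\cdot V(G)$. So $\rho_n\le C\log n$.

**Second step: a lower bound for online policies.** Let an online policy have worst-case ratio $\rho$. Run it on $G_k(t)=t\,\mathbf 1\{t\le k\}$ for $k\le n$. Its expected gap $e_t=\mathbb E[\Delta_{I_t}]$ is the same for all $k\ge t$. By the proof of Corollary 4(f),

$$S_k:=\sum_{t\le k}t\,e_t\le\rho\,V(G_k)\le C\rho k.$$

Summation by parts gives

$$\sum_{t\le n}e_t=\frac{S_n}n+\sum_{k<n}\frac{S_k}{k(k+1)}\le C\rho\log n.$$

The left side is the unweighted Bayes regret of some policy over $n$ rounds. It is at least $c\log^2n$, by Theorem 1(a) and the computation in Corollary 4(a). Hence $\rho\ge c\log n$. ∎
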